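# The Number of Breakpoints of Parametric Multi-Commodity Flows with Piecewise Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor in the exponent, how many breakpoints a minimum-cost multi-commodity flow can have when all demands are scaled by a common multiplier. We consider graphs with $n$ vertices and no parallel edges, $k$ origin–destination pairs, and continuous, strictly increasing, piecewise linear marginal costs with $m$ pieces in total. With $\kappa=\min\{k,n\}$ and $m\ge\kappa n$, the worst case is $(2m/(\kappa n))^{\Theta(\kappa n)}$. If $k/n\to0$ and $m/(kn)\to\infty$, the exponent is $(1+o(1))kn$. For affine marginal costs, the worst case is $(2n/\kappa)^{\Theta(\kappa n)}$. In particular, a Wardrop equilibrium with affine travel times and $n$ origin–destination pairs can have $2^{\Theta(n^2)}$ breakpoints, and further pairs do not increase the order of the exponent. The lower bounds rest on a simulation of a banded electrical network with about $kn$ vertices by $k$ commodities on $n$ vertices.

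**Keywords:** parametric flow • multi-commodity flow • Wardrop equilibrium • electrical network • lower bound

## 1. Introduction

Let $G=(V,E)$ be a directed graph without parallel edges and with incidence matrix $\mathbf\Gamma$. Each edge $e$ has a continuous, strictly increasing, piecewise linear marginal cost $f_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Each commodity $j=1,\dots,k$ has a demand vector $\mathbf q_j\in\mathbb R^V$ that can be routed in $G$. For a multiplier $\lambda\ge0$, consider

$$\min\ \sum_{e\in E}\int_0^{z_e}f_e(\xi)\,\mathrm d\xi\quad\text{s.t.}\quad \mathbf z=\sum_{j=1}^k\mathbf x_j,\qquad \mathbf\Gamma\mathbf x_j=\lambda\mathbf q_j,\ \ \mathbf x_j\ge0\ \ \text{for all }j.\tag{1}$$

In traffic networks, each commodity is an *origin–destination pair*, that is, $\mathbf q_j$ has one negative and one positive entry. The solutions of (1) are then the Wardrop equilibria for the travel times $f_e$ (Beckmann et al. [1]).

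The optimal *load vector* $\mathbf z(\lambda)$ is unique, and it is a continuous, piecewise linear function of $\lambda$. Klimm and Warode [8, theorem 11] compute the parametric solution with polynomial effort per breakpoint of the output. Apart from polynomial factors, any improvement is therefore limited by the number of breakpoints. Their nested Braess graphs show that this number can be $\Omega(2^{n/2})$ for one commodity on $n$ vertices. For several commodities, their termination proof counts the supports of all commodities. For affine marginal costs, this gives $2^{O(kn^2)}$.

These two bounds leave open whether additional commodities increase the exponent at all. We show that the exponent grows with every commodity up to $n$ commodities, and that its order stays the same for further origin–destination pairs.

### 1.1. Our Results

Let $L(n,m,k)$ be the largest number of linear pieces of $\mathbf z(\cdot)$ over all instances with at most $n$ vertices, at most $k$ origin–destination pairs, and at most $m$ linear pieces in all marginal costs together. Let $L_{\rm aff}(n,m,k)$ be the same maximum for affine marginal costs $f_e(z)=a_ez+b_e$ with $a_e>0$ and $b_e\ge0$. In the affine case, $m$ bounds the number of edges.

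**Theorem 1.** *There is a constant $c>0$ with the following property. Let $n$ be sufficiently large, $k\ge1$, $\kappa=\min\{k,n\}$, $m\ge\kappa n$, and $\rho=m/(\kappa n)$. Then,*

i. *$(2\rho)^{c\kappa n}\le L(n,m,k)\le(666\rho)^{\kappa n}$.*

ii. *If $m\le n^2$, the same bounds hold for $L_{\rm aff}(n,m,k)$.*

iii. *If $k/n\to0$ and $\rho\to\infty$, then $L(n,m,k)=\rho^{(1+o(1))kn}$.*

**Table 1.** Worst-case number of breakpoints for $k$ origin–destination pairs on $n$ vertices.

| Marginal costs | $k\le n$ | $k\ge n$ |
|---|---|---|
| Affine | $(2n/k)^{\Theta(kn)}$ | $2^{\Theta(n^2)}$ |
| $m\ge\kappa n$ pieces in total | $(2m/(kn))^{\Theta(kn)}$ | $(2m/n^2)^{\Theta(n^2)}$ |

The lower bounds hold on acyclic graphs with unit demands. They hold already for the load of a single edge, which rises and falls that many times. Thus, every algorithm that lists the breakpoints needs time $2^{\Omega(n^2)}$ on some affine instances, even if it reports only one edge. For fixed $k$ and $m=n^2$, part (iii) gives $(n!)^{k+o(1)}$ breakpoints.

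The upper bound also holds for $k$ arbitrary demand vectors, with $k$ in place of $\kappa$. Theorem 1 therefore covers problem (1) in general when $k\le n$. We do not determine the worst case for $m<\kappa n$ or for more than $n$ arbitrary demand vectors, nor the leading constant of the exponent in the affine case.

### 1.2. Related Work

Exponential examples for parametric flows with linear costs go back to Zadeh [14]; see also Disser and Skutella [5]. For affine marginal costs, Klimm and Warode [8, theorem 10] and Cominetti et al. [3] obtain exponentially many breakpoints by nesting Wheatstone bridges. Griesbach et al. [6] use nested Braess graphs in a setting where the parameter enters the costs. All these bounds are of the form $2^{\Omega(n)}$, and we are not aware of a stronger published bound for several commodities. The breakpoint structure is studied further by Verbree and Cherukuri [12] and, for independently varying demands, by Wang et al. [13].

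Our proofs use several known ideas.

- Zigzags at decreasing scales multiply the number of pieces in the zonotopes of Rörig et al. [10] and in the neural networks of Telgarsky [11].
- The graph in Section 4.3 is a subdivision of the nested Braess graph of [8].
- To keep commodities apart, we place them on lines of different slopes in a grid. Coppersmith and Elkin [4] use this device for unique shortest paths in their lower bounds for distance preservers.
- Lemma 2 counts the cells of a mixed subdivision. The passage to a fine subdivision is standard (Huber and Sturmfels [7]), and the encoding of cells resembles the degree vectors of Postnikov [9].

A related static result is due to Cizma and Linial [2], who show that metrics on $n$ points induce $2^{\Theta(n^2)}$ systems of unique shortest paths. In our setting, ties between paths must be counted as well, and all configurations must occur in one network along one ray of demands.

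## 2. Preliminaries

For a function $\pi$ on the vertices and an edge $e=(v,w)$, we call $\nabla_e\pi=\pi(w)-\pi(v)$ the *tension* of $e$. We write $y^+=\max\{y,0\}$. We use the following optimality conditions.

**Lemma 1** (Klimm and Warode [8, lemma 10]). *A feasible solution of (1) is optimal if and only if there are potentials $\boldsymbol\pi_1,\dots,\boldsymbol\pi_k\in\mathbb R^V$ such that $\nabla_e\boldsymbol\pi_j\le f_e(z_e)$ for all $e$ and $j$, with equality whenever $x_{e,j}>0$.*

The commodity flows $\mathbf x_j(\lambda)$ need not be unique. Every piecewise linear choice of them has at least as many pieces as $\mathbf z(\cdot)$, so our lower bounds apply to every such choice.

### 2.1. Circuits

A *circuit* is a connected, simple, undirected graph on the vertices $1,\dots,N$, together with an external ground at potential zero. Given potentials $\boldsymbol\pi\in\mathbb R^N$, current flows through two kinds of components.

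- Each edge $\{u,v\}$ carries the current $g_{uv}(\pi_v-\pi_u)$ from $u$ to $v$. Its *characteristic* $g_{uv}:\mathbb R\to\mathbb R$ is continuous, strictly increasing, and piecewise linear with finitely many pieces, and $g_{vu}(y)=-g_{uv}(-y)$. A *unit edge* has $g_{uv}(y)=y$.
- A vertex $v$ may have *diodes*, each with parameters $\alpha>0$ and $\theta\in\mathbb R$. An incoming diode carries $\alpha(\pi_v-\theta)^+$ from the ground to $v$. An outgoing diode carries $\alpha(-\pi_v-\theta)^+$ from $v$ to the ground.

We call $\boldsymbol\pi$ a *solution for* $\lambda\in\mathbb R$ if the net inflow is $-\lambda$ at vertex 1, is $\lambda$ at vertex 2, and is zero at all other vertices.

The vector of net inflows is the gradient of a convex function of $\boldsymbol\pi$. Without diodes, we normalize $\pi_1=0$, and the function is strongly convex on this subspace. If the diodes at some vertex add up to a strictly increasing inflow, it is strongly convex on $\mathbb R^N$. In both cases, the solution exists, is unique, and is continuous in $\lambda$. All circuits that we construct are of one of these two kinds.

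The *size* of a circuit is the total number of pieces of its characteristics plus the number of its diodes. The circuit is *$h$-banded* if $|u-v|<h$ for every edge $\{u,v\}$. It has *$L$ oscillations* if there are solutions for values $\lambda_0<\dots<\lambda_L$ in which the current on some fixed unit edge is nonzero and alternates in sign. We call this edge the *output edge*.

### 2.2. Outline and Organization of the Paper

Section 3 proves the upper bound. Section 4 constructs two families of banded circuits with many oscillations. The first uses nonlinear characteristics and yields the sharp exponent. The second uses only unit edges and diodes and yields affine instances. Section 5 folds a banded circuit into a $k$-commodity instance with roughly a $1/k$ fraction of the vertices. Section 6 combines these results.

## 3. Regions in the Multi-Commodity Potential Space

Consider $m$ finite families $(\ell_{i,a})_{a\in A_i}$, $i=1,\dots,m$, of affine functions $\ell_{i,a}(\boldsymbol\pi)=\mathbf v_{i,a}^\top\boldsymbol\pi+c_{i,a}$ on $\mathbb R^D$. The *type* of $\boldsymbol\pi$ is the tuple $F=(F_i)_i$, where $F_i\subseteq A_i$ is the set of indices maximizing $\ell_{i,a}(\boldsymbol\pi)$. We compare types by componentwise inclusion. The following bound does not depend on the sizes of the families.

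**Lemma 2.** *If all $\mathbf v_{i,a}$ are integral with $\|\mathbf v_{i,a}\|_1\le2$, there are at most $\big(222(2+m/D)\big)^D$ types.*

**Proof.** Add the family $\{0,\pi_l\}$ for each coordinate $l$. This does not decrease the number of types, and there are now $m+D$ families.

**Claim 1.** We may assume that the constants $c_{i,a}$ are linearly independent over $\mathbb Q$.

**Proof of Claim 1.** Choose numbers $\eta_{i,a}$ that are linearly independent over $\mathbb Q$. The constants $c_{i,a}+\varepsilon\eta_{i,a}$ are then independent for all but countably many $\varepsilon$. For small $\varepsilon>0$, we map the original types injectively to types of the perturbed families.

Let $F$ be the type of $\boldsymbol\pi$, and let $\bar{\mathbf v}_i$ be the mean of the vectors $\mathbf v_{i,a}$ with $a\in F_i$. The function

$$\mathbf y\mapsto\sum_i\max_{a\in F_i}\big((\mathbf v_{i,a}-\bar{\mathbf v}_i)^\top\mathbf y+\eta_{i,a}\big)$$

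is convex and piecewise linear. It is bounded below because a maximum is at least a mean, so it has a minimizer $\mathbf y$. Let $F'_i\subseteq F_i$ be the set of maximizing indices at $\mathbf y$. For small $\varepsilon$, the tuple $F'$ is the perturbed type of $\boldsymbol\pi+\varepsilon\mathbf y$.

Because $\mathbf y$ is a minimizer, there are convex weights $(\omega_{i,a})_{a\in F'_i}$ for each $i$ with $\sum_{i,a}\omega_{i,a}\mathbf v_{i,a}=\sum_i\bar{\mathbf v}_i$. Hence, the function

$$\sum_i\Big(\sum_{a\in F_i'}\omega_{i,a}\ell_{i,a}-\frac1{|F_i|}\sum_{a\in F_i}\ell_{i,a}\Big)\tag{2}$$

is constant. It vanishes at $\boldsymbol\pi$, so it is zero.

Now consider a point whose original type $\tilde F$ contains $F'$. At this point, each summand of (2) is a maximum minus a mean and is thus nonnegative. All summands must therefore vanish, which gives $F\subseteq\tilde F$. Consequently, two original types with the same image $F'$ contain each other. △

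For a type $F$, the points whose type contains $F$ form a nonempty polyhedron. The added families confine it to an orthant, so it has a vertex $\boldsymbol\pi^*$. Let $F^*\supseteq F$ be the type of $\boldsymbol\pi^*$, and call such types *vertex types*.

Fix $a_i\in F_i^*$ for each $i$. The equations $\ell_{i,a}=\ell_{i,a_i}$ for $a\in F_i^*\setminus\{a_i\}$ have $\boldsymbol\pi^*$ as their only solution. Their integral normal vectors are linearly independent, since a dependence would give a rational dependence among the constants. Thus, $\sum_i(|F_i^*|-1)=D$. It follows that $F^*$ contains at most $\prod_i(2^{|F_i^*|}-1)\le3^D$ types.

It remains to count vertex types. Let $I=\{i:|F_i^*|\ge2\}$. We encode $F^*$ by the cardinalities $(|F_i^*|)_i$ and the vector

$$\mathbf w=\sum_{i\in I}\sum_{a\in F_i^*}\mathbf v_{i,a}.$$

This sum has at most $2D$ terms, so $\|\mathbf w\|_1\le4D$.

Suppose that the vertex type $\tilde F^*$ of a point $\tilde{\boldsymbol\pi}^*$ has the same code. Then

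$$\sum_{i\in I}\Big(\sum_{a\in F_i^*}\ell_{i,a}-\sum_{a\in\tilde F_i^*}\ell_{i,a}\Big)$$

is constant. Each summand is nonnegative at $\boldsymbol\pi^*$ and nonpositive at $\tilde{\boldsymbol\pi}^*$, so all summands vanish at $\boldsymbol\pi^*$. Therefore $\tilde F_i^*\subseteq F_i^*$ for $i\in I$. The point $\boldsymbol\pi^*$ then satisfies the equations that determine $\tilde{\boldsymbol\pi}^*$, and the two types coincide.

There are at most $\binom{m+2D}{D}$ choices for the cardinalities and at most $2^D\binom{5D}{D}$ choices for $\mathbf w$. With $\binom xD\le(\mathrm ex/D)^D$, the number of types is at most $\big(30\mathrm e^2(2+m/D)\big)^D$. □

**Theorem 2.** *Consider an instance of (1) with at most $n$ vertices, $k$ commodities, and $m$ pieces. Then $\mathbf z(\cdot)$ has at most $\big(222(2+m/D)\big)^D$ linear pieces, where $D=kn$. If all commodities are origin–destination pairs, the bound holds with $D=\min\{k,n\}\,n$.*

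**Proof.** Let $0=\tau_{e,1}<\tau_{e,2}<\cdots$ be the left endpoints of the pieces of $f_e$. For each piece $(e,t)$, define a family on the space $\mathbb R^{kn}$ of all potentials. It consists of the constant $f_e(\tau_{e,t})$ and the $k$ functions $\nabla_e\boldsymbol\pi_j$. These families satisfy the assumption of Lemma 2.

For an optimal flow with potentials as in Lemma 1, we have

$$f_e(z_e)=\max\{f_e(0),\nabla_e\boldsymbol\pi_1,\dots,\nabla_e\boldsymbol\pi_k\}.$$

Thus, $z_e\le\tau_{e,t}$ holds exactly when the constant is a maximizer in family $(e,t)$. Moreover, $\nabla_e\boldsymbol\pi_j=f_e(z_e)$ holds exactly when $j$ is a maximizer in family $(e,1)$.

Suppose that optimal potentials for $\lambda<\lambda'$ have the same type. On each edge, the two loads then lie in a common piece, and the same commodities are tight. All convex combinations of the two solutions satisfy Lemma 1, so $\mathbf z(\cdot)$ is affine on $[\lambda,\lambda']$. Interior points of different maximal linear pieces therefore have different types, and Lemma 2 gives the first statement.

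For the second statement, merge all pairs with the same origin into one commodity. By flow decomposition, this does not change the set of feasible load vectors. At most $n$ commodities remain. □

## 4. Electrical Flows with Many Oscillations

### 4.1. Cascades of Zigzags

Both constructions add small zigzags to a linear circuit. Each zigzag drives the next one, and its direct effect on all later ones cancels. The next lemma shows that the feedback from later zigzags is harmless.

**Lemma 3.** *Let $d\ge2$ be an integer and $\beta>0$. Let real numbers $G_{ij}$ be given for $1\le i\le r$ and $i-1\le j\le r$, with $G_{i,i-1}\neq0$. There are continuous piecewise linear functions $\phi_1,\dots,\phi_r$ with the following properties.*

i. *Each $\phi_i$ has $d+2$ pieces. The two unbounded pieces are constant, and all slopes lie in $[-\beta,\beta]$.*

ii. *Let $y_1,\dots,y_r$ be continuous functions of $\lambda\in[-1,1]$, and put $\varphi_0=\lambda$ and $\varphi_j=\phi_j(y_j)$. If $y_i=\sum_{j=i-1}^rG_{ij}\varphi_j$ for all $i$, then $\varphi_r$ is nonzero and alternates in sign at some $d^r+1$ increasing values of $\lambda$.*

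**Proof.** Let $Z$ be the function with $Z(-1+2l/d)=(-1)^l$ for $l=0,\dots,d$ that is linear between these points and constant outside $[-1,1]$. For $0<\varepsilon<1$, set

$$w_i=\tfrac12|G_{i,i-1}|\,\varepsilon^{i-1},\qquad\phi_i(y)=\varepsilon^iZ(y/w_i).$$

Choose $\varepsilon$ so small that $2d\varepsilon/|G_{i,i-1}|\le\beta$ and $\varepsilon\sum_{j\ge i}|G_{ij}|\le\frac12|G_{i,i-1}|$ for all $i$. The first condition gives (i). Since $|\varphi_j|\le\varepsilon^j$, the second gives

$$|y_i-G_{i,i-1}\varphi_{i-1}|\le w_i.\tag{3}$$

We show by induction that $\varphi_i$ takes the values $\pm\varepsilon^i$ alternately at $d^i+1$ points. For $i=0$, take $\lambda=\pm1$.

Consider two consecutive points for $\varphi_{i-1}$. By (3), we have $y_i\le-w_i$ at one of them and $y_i\ge w_i$ at the other. By continuity, there are $d-1$ increasing values of $\lambda$ in between at which $y_i$ meets the inner breakpoints of $\phi_i$ in order. Along these points and the two endpoints, $\varphi_i$ alternates between $\pm\varepsilon^i$. Each of the $d^{i-1}$ intervals is thus split into $d$ intervals. □

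### 4.2. Chains of Cliques

In the first family, almost every vertex multiplies the number of oscillations by $d$.

**Theorem 3.** *For all integers $h\ge4$, $d\ge2$, and $N\ge8$, there is an $h$-banded circuit without diodes that has $N$ vertices, size at most $(h+d+1)N$, and at least $d^{(1-1/(h-2))N-3}$ oscillations.*

**Proof.** Let $b=h-2$ and denote the vertices in order by $v_0,\dots,v_{N-1}$. The graph is the union of the cliques $Q_c=\{v_{cb},\dots,v_{cb+b+1}\}$ for $c\ge0$, truncated at $v_{N-1}$. It is connected and $h$-banded. Let $\mathbf L$ be its unweighted Laplacian and $\mathbf L^+$ the pseudoinverse.

Let $i_0=0$, and let $i_1<\dots<i_{r+1}$ be the numbers in $\{1,\dots,N-2\}$ that are not divisible by $b$. Then $r\ge(1-1/b)N-3$. Let $\boldsymbol\gamma_p$ be the vector with entry $1$ at $v_{i_p+1}$, entry $-1$ at $v_{i_p}$, and zeros elsewhere. Put $H_{pl}=\boldsymbol\gamma_p^\top\mathbf L^+\boldsymbol\gamma_l$.

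**Claim 2.** For $0\le l\le r$, we have $H_{l+1,l}\neq0$, and $H_{pl}=0$ for all $p\ge l+2$.

**Proof of Claim 2.** Let $i=i_l$ and $j=i_{l+1}\in\{i+1,i+2\}$, and let $\psi=\mathbf L^+\boldsymbol\gamma_l$. At every vertex other than $v_i$ and $v_{i+1}$, the function $\psi$ is harmonic, that is, equal to its mean over the neighbors.

Let $c=\lfloor j/b\rfloor$, $U=\{v_{cb},\dots,v_j\}$, and $Y=\{v_{j+1},\dots,v_{N-1}\}$. Because $cb<j<(c+1)b$, the cliques before $Q_c$ avoid $Y$, and those after $Q_c$ lie in $Y$. For each vertex of $Y$, the set of its neighbors outside $Y$ is therefore either $U$ or empty. By uniqueness of harmonic extensions, $\psi$ is constant on $Y$ and equals there its mean over $U$. This proves $H_{pl}=0$ for $p\ge l+2$.

By the maximum principle, $\psi$ is maximal at $v_{i+1}$, and $\psi(v_i)<\psi(v_{i+1})$. The vertex $v_{i+2}$ is adjacent to $v_i$, and $\psi$ is harmonic at $v_{i+2}$. Hence $\psi(v_{i+2})<\psi(v_{i+1})$. If $j=i+1$, this says $H_{l+1,l}<0$. If $j=i+2$, then $U=\{v_{i+1},v_{i+2}\}$ and $H_{l+1,l}=\frac12\big(\psi(v_{i+1})-\psi(v_{i+2})\big)>0$. △

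Apply Lemma 3 with $\beta=\frac12$, $G_{10}=H_{10}$, and $G_{pl}=-H_{pl}$ for $l\ge1$. For $p=1,\dots,r$, give the edge from $v_{i_p}$ to $v_{i_p+1}$ the characteristic $y+\phi_p(y)$. All other edges are unit edges. The size is at most $hN+(d+1)r$.

With $y_p=\boldsymbol\gamma_p^\top\boldsymbol\pi$, the solution satisfies $\mathbf L\boldsymbol\pi+\sum_{l=1}^r\boldsymbol\gamma_l\phi_l(y_l)=\lambda\boldsymbol\gamma_0$. Therefore,

$$y_p=H_{p0}\lambda-\sum_{l=1}^rH_{pl}\,\phi_l(y_l).$$

By Claim 2, Lemma 3(ii) applies, and $y_{r+1}=-H_{r+1,r}\,\phi_r(y_r)$. The unit edge $\{v_{i_{r+1}},v_{i_{r+1}+1}\}$ is thus an output edge with $d^r$ oscillations. □

### 4.3. Grounded Nested Braess Graphs

To obtain affine marginal costs, we move all nonlinearities into diodes.

**Theorem 4.** *For all integers $r\ge1$ and $d\ge2$, there is a $6$-banded circuit with $6r+2$ vertices, size at most $(2d+19)r$, and $d^r$ oscillations. All its edges are unit edges, and each vertex has at most $d+3$ diodes.*

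**Proof.** The vertices are $u_0^-,u_0^+$, followed for $i=1,\dots,r$ by $a_i^-,a_i^+,b_i^-,b_i^+,u_i^-,u_i^+$. Join $a_i^\pm$ to $u_{i-1}^\pm$ and $u_i^\pm$. Join $b_i^\pm$ to $u_{i-1}^\pm$ and $u_i^\mp$. Finally, add the output edge $\{u_r^-,u_r^+\}$. The graph is $6$-banded and has $8r+1$ edges.

As a function of the potential $y$ of the vertex, let the net current from the ground be

$$y+\phi_i(y)\ \text{ at }a_i^+,\qquad y-\phi_i(-y)\ \text{ at }a_i^-,\qquad y\ \text{ at }b_i^\pm.$$

The functions $\phi_i$ come from Lemma 3 with $\beta=1/(4d+4)$ and the coefficients $G_{ij}$ computed below, which do not depend on the $\phi_i$.

We first realize these currents by diodes. Let $\theta_l$ be the $d+1$ breakpoints of $\phi_i$, and let $\alpha_l$ be the changes of slope there. Then $\sum_l|\alpha_l|\le\frac12$. The identity $(y-\theta)^+=(y-\theta)+(\theta-y)^+$ gives

$$y+\phi_i(y)=\alpha(y-\theta)+\sum_{\alpha_l>0}\alpha_l(y-\theta_l)^+-\sum_{\alpha_l<0}|\alpha_l|(\theta_l-y)^+$$

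for some $\alpha\ge\frac12$ and $\theta\in\mathbb R$. The first term takes two diodes, and every other term takes one. The current at $a_i^-$ is treated in the same way, and $b_i^\pm$ needs two diodes. The size is thus at most $8r+1+2r(d+3)+4r\le(2d+19)r$.

Exchanging the superscripts and negating all potentials maps solutions to solutions. By uniqueness, the potentials of $u_i^\pm$, $a_i^\pm$, and $b_i^\pm$ have the form $\pm u_i$, $\pm a_i$, and $\pm b_i$. Write $\varphi_i=\phi_i(a_i)$. Conservation at $a_i^+$ and $b_i^+$ reads

$$3a_i+\varphi_i=u_{i-1}+u_i,\qquad3b_i=u_{i-1}-u_i.\tag{4}$$

Hence, $3(a_i-b_i)=2u_i-\varphi_i$ and $3(a_i+b_i)=2u_{i-1}-\varphi_i$. Conservation at $u_0^+$, at $u_i^+$ for $0<i<r$, and at $u_r^+$ reads

$$2u_0-(a_1+b_1)=\lambda,\qquad4u_i=(a_i-b_i)+(a_{i+1}+b_{i+1}),\qquad4u_r=a_r-b_r.$$

Substitution yields

$$4u_0=3\lambda-\varphi_1,\qquad8u_i=-\varphi_i-\varphi_{i+1},\qquad10u_r=-\varphi_r.$$

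Put $\varphi_0=\lambda$. By (4), each $a_i$ is a fixed linear combination $\sum_{j\ge i-1}G_{ij}\varphi_j$, with $G_{10}=1/4$ and $G_{i,i-1}=-1/24$ for $i\ge2$. So Lemma 3(ii) applies with $y_i=a_i$. The current on the output edge is $2u_r=-\varphi_r/5$, which gives $d^r$ oscillations. □

## 5. Folding Circuits into Multi-Commodity Networks

Each vertex of a $k$-commodity network has $k$ potentials. We use them to represent $k$ different vertices of a circuit.

**Theorem 5.** *Let an $h$-banded circuit have $N\ge2$ vertices, size $\mu$, at most $\delta$ diodes per vertex, and $L$ oscillations. For every $k\ge1$, there is an instance of (1) on an acyclic graph without parallel edges such that*

i. *there are $k$ origin–destination pairs, each with unit demand;*

ii. *there are at most $N/k+8h^2k+2\delta k$ vertices and at most $2\mu+3N+5k$ pieces;*

iii. *the load of some edge has at least $L$ linear pieces as a function of the multiplier.*

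*If the circuit has only unit edges, all marginal costs are affine.*

The proof takes up this section. We cut the circuit into $k$ blocks and place them on a common grid, one block for each commodity. Large constant costs keep each commodity on its own edges. Consecutive blocks communicate through shared edges with an almost fixed load: if one commodity sends more on such an edge, the other must send less.

### 5.1. Placement of the Blocks

Let $R=\max\{3h,\lceil N/(kh)\rceil\}$. Split the sequence $1,\dots,N$ into consecutive sets $S_1,T_1,\dots,S_k,T_k$ with $|S_j|=Rh$ and $|T_j|=h$. Sets at the end may be shorter or empty. Put $T_0=\emptyset$. Since the circuit is $h$-banded, each edge lies within one set or joins two consecutive sets. Commodity $j$ *owns* the edges that meet $S_j$ and the edges within $T_j$.

Each vertex of $T_1\cup\dots\cup T_k$ becomes a vertex of its own. The sets $S_j$ share the grid

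$$\{0,\dots,h-1\}\times\{0,\dots,R+3hk-1\}.$$

Number the vertices of $S_j$ consecutively by $ah+c$, where $0\le a<R$ and $0\le c<h$. Place vertex $ah+c$ at the grid point $(c,\,a+3cj)$. For each $j$, this placement is injective. We use the name of a circuit vertex also for its position.

The ends of an edge within $S_j$ have different first coordinates, and we direct the edge toward the larger one. Edges between the grid and a set $T_j$ are directed toward $T_j$. Edges within $T_j$ are directed toward the larger vertex. We call all these edges *circuit edges*.

For commodity $i$, define $P_i(c,b)=2ib-3ci^2$ on the grid. Let $P_i=R$ on $T_{i-1}$ and $P_i=0$ on the other sets $T_j$.

**Lemma 4.** *Let $e$ be a circuit edge with owner $j$, and let $i\ne j$. Suppose that $e$ lies within the grid, or that it leads from the grid to a set $T_l$ with $\{i,j\}=\{l,l+1\}$. Then $\nabla_eP_j\ge\nabla_eP_i+1$.*

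**Proof.** Let $e$ lead from vertex $ah+c$ to vertex $a'h+c'$ of $S_j$. Then $c'>c$ and $|a'-a|\le1$, so

$$\nabla_eP_j-\nabla_eP_i=3(c'-c)(j-i)^2+2(j-i)(a'-a)\ge1.$$

Now let $e$ lead from the grid to $T_l$. The function $P_{l+1}-P_l$ equals $R$ on $T_l$ and $2b-3c(2l+1)$ at the grid point $(c,b)$.

If $j=l$, the tail of $e$ is $(c,R-1+3cl)$ for some $c$, and the function has the value $2R-2-3c$ there. Thus, $\nabla_eP_l-\nabla_eP_{l+1}=R-2-3c\ge1$.

If $j=l+1$, the tail is $(c,3c(l+1))$, and the value there is $3c$. Thus, $\nabla_eP_{l+1}-\nabla_eP_l=R-3c\ge1$. □

In particular, circuit edges with different owners are never parallel, because Lemma 4 would give two contradictory inequalities.

### 5.2. Auxiliary Edges and Marginal Costs

Add vertices $s$ and $t$, vertices $s_j$ and $t_j$ for $j=1,\dots,k$, and vertices $o_j$ for $j=1,\dots,k-1$. Commodity 1 travels from $s$ to $t$. Commodity $j\ge2$ travels from $s_j$ to $t_j$. We add *diode*, *loose*, and *stiff* edges as follows.

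a. Let $v\in S_j\cup T_j$ and consider its $l$th diode. If it is incoming, add a diode edge $(p_{j,l},v)$. If it is outgoing, add a diode edge $(v,p'_{j,l})$. The new vertices $p_{j,l}$ and $p'_{j,l}$ are shared by all $v\in S_j\cup T_j$. For each of them that is used, add the loose edge $(s_j,p_{j,l})$ or $(p'_{j,l},t_j)$, respectively.

b. For $v\in S_j\cup T_j$, add stiff edges $(s_j,v)$ and $(v,t_j)$.

c. For $j<k$, add a stiff edge $(v,o_j)$ for each $v\in T_j$. Add loose edges $(o_j,t_j)$ and $(o_j,t_{j+1})$.

d. For each $j$, add a loose edge $(s_j,t_j)$.

e. Add loose edges $(s,1)$ and $(2,t)$, and stiff edges $(s,s_1)$ and $(t_1,t)$.

The edges in (a)–(d) are owned by $j$, except that $(o_j,t_{j+1})$ is owned by $j+1$. The edges in (e) are owned by commodity 1. Extend $P_i$ by $P_i(o_{i-1})=R$ and by zero on all other new vertices.

The graph has no parallel edges. It is acyclic, as the following order shows: $s$, the $s_j$, the $p_{j,l}$, the grid by first coordinate, the sets $T_j$, the $o_j$, the $p'_{j,l}$, the $t_j$, and $t$.

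Because $hR\le N/k+3h^2$ and $h\ge2$, the number of vertices is at most

$$h(R+3hk)+hk+3k+2+2\delta k\le N/k+8h^2k+2\delta k.$$

There are at most $\mu+3N+3k+2$ loose and stiff edges.

Fix the circuit solutions for the values $\lambda_0<\dots<\lambda_L$ that witness the oscillations. Let $W$ exceed the absolute values of all $\lambda_l$ and of all currents and potentials in these solutions. Put $M=4W$. For a parameter $\varepsilon>0$, an edge $e$ with owner $j$ receives the marginal cost

$$f_e(z)=M\,\nabla_eP_j+\begin{cases}g_{uv}^{-1}(z-W)&\text{if $e=(u,v)$ is a circuit edge,}\\ \theta+z/\alpha&\text{if $e$ is a diode edge with parameters $\alpha,\theta$,}\\ \varepsilon z&\text{if $e$ is loose,}\\ (z-\bar z_e)/\varepsilon&\text{if $e$ is stiff.}\end{cases}$$

The *target loads* $\bar z_e$ are chosen in Lemma 5. These functions are continuous and strictly increasing, and they have at most $2\mu+3N+5k$ pieces in total. They are affine if the circuit has only unit edges. We make them nonnegative at the end of the proof.

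### 5.3. Reference Flows and Potentials

**Lemma 5.** *There are target loads $\bar z_e$ and a number $\Lambda>W$ such that, for each $\lambda\in\{\lambda_0,\dots,\lambda_L\}$, there is a feasible flow for the multiplier $\Lambda+\lambda$ with the following properties.*

i. *Each circuit edge has load $W$ plus its current. Each diode edge has load equal to its current. Each stiff edge has load $\bar z_e$.*

ii. *Each edge is used only by its owner, except that the edges $(v,o_j)$ may also be used by commodity $j+1$.*

*None of these data depend on $\varepsilon$.*

**Proof.** Let the owners send the stated loads on the circuit edges and diode edges. Commodity 1 sends $W+\lambda$ on $(s,1)$ and on $(2,t)$.

For $v\in T_j$ with $j<k$, let $\xi_v\le2Wh$ be the total load of the circuit edges from $S_{j+1}$ to $v$. On the edge $(v,o_j)$, commodity $j+1$ sends $\xi_v$ and commodity $j$ sends $2Wh-\xi_v$. The target load of this edge is $2Wh$. Commodity $j+1$ is now conserved at $v$.

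Consider the net inflow of commodity $j$ at a vertex $v\in S_j\cup T_j$. Up to a term independent of $\lambda$, the circuit edges, the diode edges, and the edge $(v,o_j)$ together contribute the net inflow at $v$ in the circuit. Indeed, the only circuit edges at $v$ that $j$ does not own come from $S_{j+1}$, and the contribution $\xi_v-2Wh$ of $(v,o_j)$ accounts for them. The edges $(s,1)$ and $(2,t)$ cancel the inflows $-\lambda$ and $\lambda$ at the vertices 1 and 2.

The net inflow at $v$ is therefore independent of $\lambda$. We cancel it by nonnegative loads on $(s_j,v)$ and $(v,t_j)$ and take these as their target loads.

The loads of the loose edges in (a) and (c) are determined by conservation at $p_{j,l}$, $p'_{j,l}$, and $o_j$. The edges $(s,s_1)$ and $(t_1,t)$ receive load and target load $\Lambda-W$. Finally, choose the flow on $(s_j,t_j)$ so that the balance constraint at $s_j$ holds. This flow is nonnegative for large $\Lambda$. Commodity $j$ now satisfies all balance constraints except possibly the one at $t_j$, and that one follows by summing the others. □

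Fix $\lambda\in\{\lambda_0,\dots,\lambda_L\}$. Let $\boldsymbol\pi$ be the circuit solution, and let $(x_{e,i})$ and $\mathbf z$ be the flow and the loads from Lemma 5.

For commodity $i$, let $\psi_i$ have the value $\pi_v$ at the position of each $v\in T_{i-1}\cup S_i\cup T_i$. Put $\psi_1(s)=\pi_1$ and $\psi_1(t)=\pi_2$, and let $\psi_i=0$ at all remaining vertices. For an edge $e$ with owner $j$, define

$$\ell_e=\begin{cases}f_e(z_e)&\text{if $e$ is a circuit edge or a diode edge,}\\ \nabla_e(MP_j+\psi_j)&\text{if $e$ is loose or stiff.}\end{cases}$$

Note that $\nabla_e\psi_j=0$ on every loose edge with owner $j$.

**Lemma 6.** *Let $e$ lie on a path from the origin to the destination of commodity $i$. Then $\nabla_e(MP_i+\psi_i)\le\ell_e$, with equality if $x_{e,i}>0$.*

**Proof.** Let $j$ be the owner of $e$, and assume first that $i=j$. Equality holds on loose and stiff edges by definition. It holds on a circuit edge $(u,v)$ because $g_{uv}^{-1}(z_e-W)=\pi_v-\pi_u$. On a diode edge, we have $z_e=\alpha(\nabla_e\psi_j-\theta)^+$. Thus $\theta+z_e/\alpha=\max\{\theta,\nabla_e\psi_j\}$, which gives the statement.

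Now let $i\ne j$. Edges leaving $s$, $s_j$, or $p_{j,l}$ can be reached only from the origin of their owner. Edges entering $t$, $t_j$, or $p'_{j,l}$ lead only to the destination of their owner. So $e$ is a circuit edge or an edge into some $o_l$. Moreover, only the destinations of commodities $l$ and $l+1$ can be reached from $T_l\cup\{o_l\}$.

If both ends of $e$ lie in $T_l\cup\{o_l\}$, then $\{i,j\}=\{l,l+1\}$. On this set, $MP_i+\psi_i$ and $MP_j+\psi_j$ differ by a constant, so equality holds.

In all other cases, $x_{e,i}=0$ and Lemma 4 applies. It gives

$$\nabla_e(MP_i+\psi_i)\le M\nabla_eP_j-M+2W=M\nabla_eP_j-2W\le\nabla_e(MP_j+\psi_j)=\ell_e.\qquad\square$$

### 5.4. Comparison with the Optimal Flow

**Proof of Theorem 5.** Let $(x^*_{e,i})$ be an optimal flow for the multiplier $\Lambda+\lambda$. Let $\mathbf z^*$ be its load vector, and put $\Delta_e=z_e^*-z_e$. Since the graph is acyclic, each commodity uses only edges on paths from its origin to its destination. Both flows satisfy the same demands, so Lemma 6 yields

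$$\sum_e\ell_ez_e^*\ge\sum_{e,i}x^*_{e,i}\nabla_e(MP_i+\psi_i)=\sum_{e,i}x_{e,i}\nabla_e(MP_i+\psi_i)=\sum_e\ell_ez_e.$$

First-order optimality of $\mathbf z^*$ gives $\sum_ef_e(z_e^*)\Delta_e\le0$. Together, these inequalities give

$$\sum_e\big(f_e(z_e^*)-\ell_e\big)\Delta_e\le0.\tag{5}$$

We bound the terms of (5) from below.

- On circuit edges and diode edges, the term is nonnegative because $f_e$ is increasing. On the output edge $e^*$, it equals $\Delta_{e^*}^2$.
- On a loose edge, it equals $\varepsilon(z_e+\Delta_e)\Delta_e\ge-\varepsilon z_e^2/4$.
- On a stiff edge with owner $j$, it equals $(\Delta_e/\varepsilon-\nabla_e\psi_j)\Delta_e\ge-\varepsilon(\nabla_e\psi_j)^2/4\ge-\varepsilon W^2$.

Hence $\Delta_{e^*}^2\le\varepsilon\sum_e(z_e^2/4+W^2)$, where the sum does not depend on $\varepsilon$.

For sufficiently small $\varepsilon$, the number $z^*_{e^*}-W$ therefore has the sign of the output current at each of the multipliers $\Lambda+\lambda_0<\dots<\Lambda+\lambda_L$. These signs alternate, so the load of $e^*$ has at least $L$ linear pieces.

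Finally, let $\nu$ number the vertices in topological order, and add $K\nabla_e\nu$ to each $f_e$. For a fixed multiplier, this changes the cost of all feasible flows by the same amount. For large $K$, all marginal costs are nonnegative. □

## 6. Complexity of Parametric Multi-Commodity Flows

**Proof of Theorem 1.** Since $\rho\ge1$, Theorem 2 gives

$$L_{\rm aff}(n,m,k)\le L(n,m,k)\le(666\rho)^{\kappa n}.$$

This proves the upper bounds in all three parts.

For the lower bounds in (i) and (ii), put

$$k'=\Big\lceil\frac\kappa{1000}\Big\rceil,\qquad r=k'\Big\lfloor\frac n{1000}\Big\rfloor,\qquad d=\max\Big\{2,\Big\lfloor\frac\rho{1000}\Big\rfloor\Big\}.$$

For large $n$, we have $k'\le r\le\kappa n/1000$ and $r=\Omega(\kappa n)$. Moreover, $d\le2\rho\le4000d\le d^{13}$. It therefore suffices to find admissible instances with $d^{\Omega(r)}$ linear pieces.

For (i), take the circuit of Theorem 3 with $h=4$ and $N=r$, and apply Theorem 5 with $k'$ commodities. The instance has at most $n/1000+128k'\le n$ vertices and at most $(2d+18)r\le m$ pieces. Its load function has at least $d^{r/2-3}$ linear pieces.

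For (ii), take the circuit of Theorem 4, and apply Theorem 5 with $k'$ commodities, $h=6$, and $\delta=d+3$. All marginal costs are affine, and there are at most $(4d+67)r\le m$ edges. Because $\rho\kappa=m/n\le n$, the number of vertices is at most

$$\frac{8n}{1000}+(2d+294)k'\le\frac{8n}{1000}+298k'+\frac{2\rho\kappa}{1000}\le0.308\,n+298\le n.$$

The load function has at least $d^r$ linear pieces.

For (iii), put

$$h=\big\lfloor\min\{\rho/8,(n/k)^{1/3}\}\big\rfloor,\qquad d=\lfloor\rho/4\rfloor,\qquad N=k(n-8h^2k).$$

Then $h\to\infty$ and $N=(1-o(1))kn$. Theorems 3 and 5 give an instance with $k$ commodities and at most $n$ vertices. Once $\rho\ge24$, its number of pieces is at most $(2h+2d+6)kn\le m$. Its load function has at least

$$d^{(1-1/(h-2))N-3}=\rho^{(1-o(1))kn}$$

linear pieces. □
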